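# Predictive Ability Testing Uniformly in the Tail Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of a zero mean, such as tests of equal predictive ability, for strongly mixing time series with unknown tail index $\kappa$. Subsampling the self-normalized sum is valid for a fixed process, but its worst-case null rejection probability over $\kappa\in(1,2]$ is one at every sample size. We construct a test whose null rejection probability tends to the nominal level uniformly over $\kappa\in(1,2]$ and over all degrees of skewness. Uniformity holds on classes of processes whose mixing coefficients and stable approximation errors vanish at a common, arbitrarily slow, rate. When this rate is polynomial, we find the order of the detection boundary against non-zero and undefined means jointly. The test, tuned to the rate, attains the boundary. For tail indices bounded away from two, or equal to two, no uniformly valid test does better. The test detects every fixed alternative in the model that does not have a Cauchy limit, and no test can separate iid Cauchy data from the null. A stable limit theorem with an error bound that is uniform across $\kappa=1$ verifies the conditions for autoregressions with Pareto-type noise and for Gaussian GARCH models near the integrated boundary.

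## 1 Introduction

Two forecasts are usually compared by applying the test of Diebold and Mariano (1995) to their loss differential $X_t$. The hypothesis is

$$\mathsf H_0:\ \mathbb E|X_t|<\infty\ \text{ and }\ \mathbb E[X_t]=0. \tag{1.1}$$

Frederiksen, Matsui and Pedersen (2026), henceforth FMP, show that normal critical values can fail badly when $X_t$ has tail index $\kappa<2$. They prove that subsampling the self-normalized sum restores validity for a large class of strongly mixing processes. They also introduce alternatives under which the mean does not exist, and treat $\kappa<1$ with a second statistic.

These results concern one fixed process with $\kappa\ne1$. The simulations of FMP show that this matters. With $\kappa=1.1$ and skewed noise, their 5% test rejects a true null in 50.4% of samples of size 1,000, and in 15.1% of samples of size 100,000. Near $\kappa=1$ the mean of a skewed law can move arbitrarily far while its quantiles hardly move. This region is of practical interest, since the squared returns of an integrated GARCH process have $\kappa=1$.

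Two questions follow. Is there a test that is valid at all tail indices simultaneously? If so, which non-zero or undefined means can it detect? We answer both, in three steps.

*First*, we construct a test from the quartiles of block means at two block lengths. Its null rejection probability tends to the nominal level uniformly over $\kappa\in(1,2]$ and over all skewness parameters (Theorem 3.2). We require that block means be approximately stable, with a scale that does not increase with the block length. The approximation error and the mixing coefficients must vanish at a common rate, which may be arbitrarily slow. On every such class, the Diebold–Mariano test and the subsampling test of FMP have size one (Proposition 2.1).

*Second*, and this is the main result, we determine what any uniformly valid test can achieve when the common rate is $h^{-\rho}$ in the block length $h$ (Theorem 4.2). An explicit function $d_n$ of the four stable parameters decides the matter. If $d_n\to\infty$, our test, suitably tuned, has power tending to one. If $d_n\to0$, and $\kappa$ is bounded away from two or equal to two, no uniformly valid test has asymptotic power above its level, even against iid stable data. The same formula covers small means, tail indices local to one and undefined means.

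*Third*, we prove a stable limit theorem for geometrically mixing processes with a polynomial error bound that is uniform as $\kappa$ crosses one (Theorem 2.2). It shows that our classes contain autoregressions with Pareto-type noise and Gaussian GARCH(1,1) models near the integrated boundary.

The closest work is FMP, which extends the pointwise results of Romano and Wolf (1999), McElroy and Politis (2002) and Kokoszka and Wolf (2004). Some restriction on the tails is unavoidable (Bahadur and Savage, 1956); Coelho (2026) makes this point for tail forecasts. Andrews and Guggenberger (2010) and Romano and Shaikh (2012) study when subsampling is uniformly valid. The difficulty at $\kappa=1$ is a case of near non-identification in the sense of Dufour (1997).

For fixed $\kappa$, tail extrapolation is known to improve on the sample mean under second-order conditions (Peng, 2001, 2004; Hill, 2015). Müller (2020) uses it to improve size control under finite variance, and Trapani (2016) tests for the existence of moments. We know of no earlier test of (1.1) with exact asymptotic size uniformly down to $\kappa=1$, and of no detection boundary for this problem.

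Several ingredients are borrowed. Inference from group estimates appears in Ibragimov and Müller (2010). It is combined with subsampling by Kuchibhotla, Balakrishnan and Wasserman (2021) and Blanchet, Glynn and Yang (2026). McCulloch (1986) fits stable laws by quantiles. Adding a rejection rule of vanishing size is the power enhancement device of Fan, Liao and Yao (2015).

Section 2 gives the model and the limit theory, Section 3 the test, and Section 4 the detection boundary. Section 5 concludes. Proofs are in the Appendix.

### Notation

All processes are strictly stationary, and $S_h=X_1+\dots+X_h$. The mixing coefficient $\alpha_k$ is the supremum of $|\mathrm{cov}(g_1,g_2)|$ over real functions $g_1$ of $(X_t)_{t\le0}$ and $g_2$ of $(X_t)_{t\ge k}$ that are bounded by one. We write $d_K$ for the Kolmogorov distance and $\mathbf 1=(1,1)'$. The positive constants $c,C$ may change from line to line. They depend only on the constants fixed in the statement being proved. A number $\kappa_*\in(0,1)$ is fixed throughout.

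## 2 Set-up and limit theory

### 2.1 Set-up

We use the parametrization of stable laws that is continuous at $\kappa=1$ (Zolotarev, 1986). For $\kappa\in[\kappa_*,2]$ and $\beta\in[-1,1]$, let $Z_{\kappa,\beta}$ have log characteristic function

$$\psi_{\kappa,\beta}(u)=-|u|^\kappa-i\beta u\tan(\pi\kappa/2)\,(1-|u|^{\kappa-1}).$$

Put

$$\gamma=1/\kappa-1,\qquad c_\kappa=\gamma\tan(\pi\kappa/2),\qquad w=\beta c_\kappa .$$

At $\kappa=1$ these expressions are defined by continuity. In particular $c_\kappa$ is smooth and equals $2/\pi$ there.

For $\theta=(\kappa,\beta,\sigma,\nu)$ with $\sigma>0$, let $\psi_\theta$ be the log characteristic function of $\nu+\sigma Z_{\kappa,\beta}$. The average of $h$ independent copies of this variable is distributed as $\nu_h+\sigma_hZ_{\kappa,\beta}$, where

$$\sigma_h=\sigma h^\gamma,\qquad \nu_h=\nu+\sigma w\int_1^ht^{\gamma-1}dt. \tag{2.1}$$

For $\kappa>1$ the mean is $\mu(\theta)=\nu_h-\sigma_h\Delta$ for every $h$, where $\Delta=\beta\tan(\pi\kappa/2)$. We call $\theta$ *null* if $\kappa>1$ and $\mu(\theta)=0$.

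Let $\varepsilon=(\varepsilon_h)_{h\ge1}$ be non-increasing with limit zero. We use two classes of processes. Both require $\alpha_h\le\varepsilon_h^3$ for all $h\geq1$.

* The null class $\mathcal P_0(\varepsilon)$ contains the processes that satisfy $\mathsf H_0$ and, for some $\kappa\in(1,2]$, $\beta\in[-1,1]$ and non-increasing $s_h>0$,
$$d_K\big(S_h/h,\ s_h(Z_{\kappa,\beta}+\Delta)\big)\le\varepsilon_h\quad\text{for all }h.$$
* The class $\mathcal P(\theta;\varepsilon)$ contains the processes with
$$d_K\big(S_h/h,\ \nu_h+\sigma_hZ_{\kappa,\beta}\big)\le\varepsilon_h\quad\text{for all }h.$$

If a member of $\mathcal P(\theta;\varepsilon)$ has a finite mean, the ergodic theorem gives $\kappa>1$ and $\mathbb E[X_t]=\mu(\theta)$. Hence all members violate $\mathsf H_0$ when $\theta$ is not null. Members that satisfy $\mathsf H_0$ belong to $\mathcal P_0(\varepsilon)$.

Every zero-mean process covered by the limit theorems of FMP, with finite or infinite variance and a non-degenerate limit, belongs to some $\mathcal P_0(\varepsilon)$. Indeed, weak convergence to a continuous law implies convergence in $d_K$. Moreover, a regularly varying sequence of negative index is asymptotically equivalent to a non-increasing one (Bingham, Goldie and Teugels, 1989, Theorem 1.5.3).

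The subsampling test of FMP compares $S_n/(\sum_{t\le n}X_t^2)^{1/2}$ with quantiles of the same statistic computed on windows of length $b$.

**Proposition 2.1.** *Fix $n>b\ge1$ and $\beta\ne0$. Let the $X_t$ be iid copies of $Z_{\kappa,\beta}+\Delta$, a process that belongs to every $\mathcal P_0(\varepsilon)$. As $\kappa\downarrow1$, the rejection probabilities of this subsampling test and of the Diebold–Mariano test with a Newey–West variance both tend to one.*

### 2.2 Limit theory for partial sums across $\kappa=1$

The following condition quantifies the contribution of one observation, together with the cluster that follows it, to the partial sum.

**Assumption 1.** There are constants $c'\in(0,1)$, $C'<\infty$ and $s\in(0,1]$, and a parameter $\theta$ with $\sigma\ge c'$ and $2s\ge\kappa+c'$, such that $\mathbb E|X_0|^s\le C'$, $\alpha_k\le C'e^{-c'k}$ and

$$\big|\mathbb E[(e^{iuX_0}-1)e^{iuS_k}]-\psi_\theta(u)\big|\le C'\big(k^{C'}|u|^{\kappa+c'}+e^{-c'k}\big),\qquad |u|\le1,\ k\ge1. \tag{2.2}$$

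**Theorem 2.2.** *Under Assumption 1, the process belongs to $\mathcal P(\theta;\varepsilon)$ with $\varepsilon_h=C_0h^{-\rho}$, where $C_0$ and $\rho>0$ depend only on $c'$, $C'$ and $\kappa_*$.*

Adding a constant to $X_t$ changes $\nu$ but not $\varepsilon$. Thus, for $\kappa>1$, the centered process belongs to $\mathcal P_0(\varepsilon)$, however large $\mathbb E[X_t]$ is.

### 2.3 Examples: autoregressive and GARCH processes

**Proposition 2.3.** *Fix $\bar\varphi<1$, $\kappa^*<2$ and $c'',C''>0$. Let $X_t=\varphi X_{t-1}+e_t$ with $|\varphi|\le\bar\varphi$ and iid noise with density $p$. Suppose that, for some $\kappa\in[\kappa_*,\kappa^*]$ and $A_\pm\ge0$ with $A_++A_-\in[c'',C'']$,*

$$|p(\pm y)-A_\pm y^{-1-\kappa}|\le C''y^{-1-\kappa-c''}\ \ (y\ge1),\qquad \int|p(y+t)-p(y)|\,dy\le C''|t|^{c''}\ \ (t\in\mathbb R).$$

*Then Assumption 1 holds, with the same $c',C'$ for all such processes.*

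Next consider GARCH(1,1) returns $v_t^{1/2}z_t$, with $z_t$ iid $\mathrm N(0,1)$ and

$$v_{t+1}=1+A_tv_t,\qquad A_t=\varphi_1z_t^2+\varphi_2 .$$

The unit intercept is a normalization. The tail index solves $\mathbb E[A_t^\kappa]=1$, and it crosses one when $\varphi_1+\varphi_2$ does. Let $X_t=v_tg(z_t)$. This covers squared returns. It also covers the absolute-error loss differential of two variance forecasts proportional to $v_t$.

**Proposition 2.4.** *Suppose that $\mathbb E[g(z_t)^2]<\infty$ and that $g(z_t)$ is not almost surely a constant multiple of $1-z_t^2$. For each $\varphi^0\in(0,1)$, Assumption 1 holds with the same $c',C'$ for all $(\varphi_1,\varphi_2)$ in a neighborhood of $(\varphi^0,1-\varphi^0)$.*

## 3 Critical value construction

Under $\mathsf H_0$, the law of a long block mean is approximately that of a short block mean, shrunk toward zero. The test checks this property on the quartiles.

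Fix integers $M\ge4$ and $b\ge1$. For a starting point $i$ and a length $h$, form the $M$ block means

$$h^{-1}\sum_{t=0}^{h-1}X_{i+(j-1)(h+b)+t},\qquad j=1,\dots,M.$$

Let $\mathbf V(i,h)\in\mathbb R^2$ consist of their order statistics of ranks $\lceil M/4\rceil$ and $\lceil3M/4\rceil$. For $\mathbf v\in\mathbb R^2$ put

$$R(\mathbf v)=v_2-v_1,\qquad T(\mathbf v)=(v_1+v_2)/R(\mathbf v).$$

A ratio with zero denominator is set to zero.

**Algorithm 3.1.** Choose $M$, $b$ and a level $\eta\in(0,1)$. Put $m=\lfloor n/M\rfloor-b$, $q=n-2Mb+1$ and $\tau=\log(m/b)$.

1. Compute $\mathbf V_n=\mathbf V(1,m)$ and $\mathbf V_{i,b}=\mathbf V(i,b)$ for $i=1,\dots,q$.
2. Let $C_n(y)$ be the empirical $y$-quantile of $T(\mathbf V_{1,b}),\dots,T(\mathbf V_{q,b})$.
3. Let $\bar{\mathbf V}$ be the coordinatewise median of the $\mathbf V_{i,b}$, and compute
$$G_n=\frac{\min_{0\le\lambda\le1}\|\mathbf V_n-\lambda\bar{\mathbf V}\|}{\min\{R(\mathbf V_n),R(\bar{\mathbf V})\}}.$$

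Reject $\mathsf H_0$ if $T(\mathbf V_n)\notin[C_n(\eta/2),C_n(1-\eta/2)]$ or if $G_n>\sqrt{\tau/M}$.

The tuning parameters may depend on $n$ and are required to satisfy

$$b\to\infty,\qquad Mb/n\to0,\qquad \sqrt M\,\varepsilon_b\to0. \tag{3.1}$$

**Theorem 3.2.** *Under (3.1),*

$$\sup_{\mathbb P\in\mathcal P_0(\varepsilon)}\big|\mathbb P(\text{Algorithm 3.1 rejects})-\eta\big|\to0,\qquad n\to\infty.$$

The statistic $T(\mathbf V_n)$ is not tight over $\mathcal P_0(\varepsilon)$, because $\Delta$ is unbounded. Uniformity holds because $\Delta$ cancels from $R$ and enters the numerator in the same way at both block lengths.

For fixed $M$, condition (3.1) reduces to $b\to\infty$ and $b=o(n)$, so $\varepsilon$ need not be known. This choice already detects both kinds of fixed alternatives considered by FMP.

**Proposition 3.3.** *Let $M$ be fixed, $b\to\infty$ and $b=o(n)$. Let the process be strongly mixing. Suppose that $(S_h-h\mu)/a_h$ has a non-degenerate $\kappa$-stable limit, with $a_h$ regularly varying of index $1/\kappa$. If $\kappa\in(1,2]$ and $\mu\ne0$, or if $\kappa\in(0,1)$ and $\mu=0$, the rejection probability tends to one.*

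**Remark 3.4.** Applying the test to $X_t-\mu$ for each $\mu$ gives a confidence set with uniformly correct asymptotic coverage. For a fixed number $k$ of loss differentials, one may reject superior predictive ability when one of the $k$ sets of level $1-\eta/k$ contains no non-positive value. By the union bound, this test has uniform asymptotic level at most $\eta$ if each centered differential is in $\mathcal P_0(\varepsilon)$. The tail indices may differ.

## 4 The detection boundary

Let $x_h=\nu_h/\sigma_h$. By (2.1), the derivative of $(\nu_h,\sigma_h)$ with respect to $\log h$ is $\sigma_h(w,\gamma)$. The parameter $\theta$ is null exactly when this vector points toward the origin, that is, when $(w,\gamma)=-\lambda(x_h,1)$ for some $\lambda>0$. We therefore measure the distance from the null at block length $h$ by

$$D_h(\theta)=\min_{\lambda\ge0}\big\{|\gamma+\lambda|+|w+\lambda x_h|\big\}. \tag{4.1}$$

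Taking $\lambda=0$ shows that $D_h$ is bounded. Computing the Euclidean distance to the ray gives, up to absolute constants,

$$D_h(\theta)\asymp\frac{|w-\gamma x_h|+(\gamma+wx_h)_+}{1+|x_h|}. \tag{4.2}$$

**Theorem 4.1.** *Assume (3.1). If $\sqrt{M/\tau}\,D_m(\theta_n)\to\infty$, then Algorithm 3.1 rejects with probability tending to one, uniformly over $\mathcal P(\theta_n;\varepsilon)$.*

For polynomial $\varepsilon$ this cannot be improved.

**Theorem 4.2.** *Let $\varepsilon_h=C_0h^{-\rho}$ with $C_0,\rho>0$, and define*

$$N=n^{1/(1+2\rho)},\qquad d_n(\theta)=N^\rho D_N(\theta).$$

1. *Let $K_n\to\infty$, however slowly. Put $J=\log\min\{K_n,n\}$, $b=\lceil NJ\rceil$ and $M=\lfloor n/(NJ^2)\rfloor$. The rejection probability of Algorithm 3.1 tends to $\eta$ uniformly over $\mathcal P_0(\varepsilon)$. It tends to one uniformly over all $\mathcal P(\theta;\varepsilon)$ with $\kappa\in[\kappa_*,2]$ and $d_n(\theta)\ge K_n$.*
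2. *Let $d_n(\theta_n)\to0$, with $\kappa_n\in[\kappa_*,\kappa^*]\cup\{2\}$ for some $\kappa^*<2$. Consider any sequence of tests with $\limsup_n\sup_{\mathcal P_0(\varepsilon)}\mathbb P(\text{reject})\le\eta$. Its power against iid stable observations with parameter $\theta_n$ is at most $\eta+o(1)$.*

Part 2 uses only iid processes, so the serial dependence allowed in part 1 costs nothing in the rate.

Below, we say that a quantity has boundary $r_n$ if $d_n\to\infty$ when its ratio to $r_n$ diverges, and $d_n\to0$ when that ratio vanishes.

**Corollary 4.3.** *Let $\varepsilon_h=C_0h^{-\rho}$.*

1. *For fixed $\kappa\in(1,2]$, $\beta$ and $\sigma$, the boundary for $|\mu_n|$ is $n^{-(\rho+1-1/\kappa)/(1+2\rho)}$.*
2. *For fixed $\beta$, $\sigma$ and mean $\mu\ne0$, with $\kappa_n\downarrow1$, the boundary for $\kappa_n-1$ is $n^{-\rho/(1+2\rho)}$ if $\beta=0$, and $n^{-\rho/(2+4\rho)}$ if $\beta\ne0$.*
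3. *For $\beta=0$ and $\kappa_n\uparrow1$, so that the mean is undefined, the boundary for $1-\kappa_n$ is $n^{-\rho/(1+2\rho)}$.*
4. *The choice $M=\lceil\log^2n\rceil$, $b=\lceil\sqrt n\rceil$ satisfies (3.1) for every $\rho$. With it, the test is consistent against $\mathcal P(\theta;\varepsilon)$ for every fixed non-null $\theta$ with $(\kappa,\beta)\ne(1,0)$. Against iid Cauchy data with any location and scale, the power of any test at any $n$ is at most its size over $\mathcal P_0(\varepsilon)$.*

For $\kappa<2$, the rate in part 1 is polynomially faster than the rate $n^{-(1-1/\kappa)}$ of the sample mean. Part 2 shows that skewness halves the exponent near $\kappa=1$. Part 4 includes the skewed case $\kappa=1$.

## 5 Conclusion

Under a common rate of mixing and of stable approximation, a zero mean can be tested with exact asymptotic size uniformly over $\kappa\in(1,2]$. Under a polynomial rate, the distance (4.1) determines which non-zero and undefined means can be detected.

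The boundary is sharp in order only, and attaining it requires knowledge of $\rho$. The lower bound does not cover sequences $\kappa_n\uparrow2$. The exponent in Theorem 2.2 is not optimized, and we have not studied the finite-sample choice of $M$ and $b$.

## References

Andrews, D. W. K. and P. Guggenberger (2010): "Asymptotic size and a problem with subsampling and with the m out of n bootstrap," *Econometric Theory*, 26, 426–468.

Bahadur, R. R. and L. J. Savage (1956): "The nonexistence of certain statistical procedures in nonparametric problems," *Annals of Mathematical Statistics*, 27, 1115–1122.

Bartkiewicz, K., A. Jakubowski, T. Mikosch and O. Wintenberger (2011): "Stable limits for sums of dependent infinite variance random variables," *Probability Theory and Related Fields*, 150, 337–372.

Bingham, N. H., C. M. Goldie and J. L. Teugels (1989): *Regular Variation*, Cambridge University Press.

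Blanchet, J., P. Glynn and W. Yang (2026): "Extending subsampling to sequential stopping," arXiv:2609.00717.

Coelho, R. (2026): "Comparing tail forecasts: the number of exceedances is the sample size," arXiv:2610.40366.

Diebold, F. X. and R. S. Mariano (1995): "Comparing predictive accuracy," *Journal of Business & Economic Statistics*, 13, 253–263.

Dufour, J.-M. (1997): "Some impossibility theorems in econometrics with applications to structural and dynamic models," *Econometrica*, 65, 1365–1387.

Fan, J., Y. Liao and J. Yao (2015): "Power enhancement in high-dimensional cross-sectional tests," *Econometrica*, 83, 1497–1541.

Frederiksen, J. F., M. Matsui and R. S. Pedersen (2026): "Heavy tails and predictive ability testing," arXiv:2605.16866.

Goldie, C. M. (1991): "Implicit renewal theory and tails of solutions of random equations," *Annals of Applied Probability*, 1, 126–166.

Hall, P. and A. H. Welsh (1984): "Best attainable rates of convergence for estimates of parameters of regular variation," *Annals of Statistics*, 12, 1079–1084.

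Hill, J. B. (2015): "Expected shortfall estimation and Gaussian inference for infinite variance time series," *Journal of Financial Econometrics*, 13, 1–44.

Ibragimov, R. and U. K. Müller (2010): "t-statistic based correlation and heterogeneity robust inference," *Journal of Business & Economic Statistics*, 28, 453–468.

Kokoszka, P. and M. Wolf (2004): "Subsampling the mean of heavy-tailed dependent observations," *Journal of Time Series Analysis*, 25, 217–234.

Kuchibhotla, A. K., S. Balakrishnan and L. Wasserman (2021): "The HulC: confidence regions from convex hulls," arXiv:2105.14577.

McCulloch, J. H. (1986): "Simple consistent estimators of stable distribution parameters," *Communications in Statistics – Simulation and Computation*, 15, 1109–1136.

McElroy, T. and D. N. Politis (2002): "Robust inference for the mean in the presence of serial correlation and heavy-tailed distributions," *Econometric Theory*, 18, 1019–1039.

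Müller, U. K. (2020): "A more robust t-test," arXiv:2007.07065.

Peng, L. (2001): "Estimating the mean of a heavy tailed distribution," *Statistics & Probability Letters*, 52, 255–264.

Peng, L. (2004): "Empirical-likelihood-based confidence interval for the mean with a heavy-tailed distribution," *Annals of Statistics*, 32, 1192–1214.

Ranga Rao, R. (1962): "Relations between weak and uniform convergence of measures with applications," *Annals of Mathematical Statistics*, 33, 659–680.

Rio, E. (2017): *Asymptotic Theory of Weakly Dependent Random Processes*, Springer.

Romano, J. P. and A. M. Shaikh (2012): "On the uniform asymptotic validity of subsampling and the bootstrap," *Annals of Statistics*, 40, 2798–2822.

Romano, J. P. and M. Wolf (1999): "Subsampling inference for the mean in the heavy-tailed case," *Metrika*, 50, 55–69.

Tikhomirov, A. N. (1980): "On the convergence rate in the central limit theorem for weakly dependent random variables," *Theory of Probability and Its Applications*, 25, 790–809.

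Trapani, L. (2016): "Testing for (in)finite moments," *Journal of Econometrics*, 191, 57–68.

Zolotarev, V. M. (1986): *One-Dimensional Stable Distributions*, American Mathematical Society.

## Appendix A: Proofs of Theorem 3.2, Proposition 3.3 and Theorem 4.1

To prove a uniform statement, it suffices to consider an arbitrary sequence of processes $\mathbb P_n$. Passing to subsequences, we assume that $(\kappa_n,\beta_n)\to(\kappa,\beta)$, and that $M$ is either constant or tends to infinity.

Let $Q_n$ and $Q$ be the quantile functions of $Z_{\kappa_n,\beta_n}$ and $Z_{\kappa,\beta}$. By Fourier inversion, the stable density is jointly continuous in its argument and in $(\kappa,\beta)$. It is positive on the interior of its support, which is an interval (Zolotarev, 1986). Hence $Q_n\to Q$ and $Q_n'\to Q'>0$, locally uniformly on $(0,1)$. Put $\mathbf q_n=(Q_n(1/4),Q_n(3/4))'$.

**Lemma A.1.** *Assume (3.1) and $\alpha_b\le\varepsilon_b^3$. Suppose that $d_K(S_h/h,\,l_h+s_hZ_{\kappa_n,\beta_n})\le\varepsilon_b$ for $h\in\{b,m\}$. Define $\xi_n,\xi_n',\bar\xi_n$ by*

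$$\mathbf V_n=l_m\mathbf 1+s_m\Big(\mathbf q_n+\frac{\xi_n}{\sqrt M}\Big),\quad \mathbf V_{1,b}=l_b\mathbf 1+s_b\Big(\mathbf q_n+\frac{\xi_n'}{\sqrt M}\Big),\quad \bar{\mathbf V}=l_b\mathbf 1+s_b\Big(\mathbf q_n+\frac{\bar\xi_n}{\sqrt M}\Big).$$

1. *The vectors $\xi_n$ and $\xi_n'$ converge in distribution to the same law, which has a Lebesgue density.*
2. *For any Borel sets $B_n$, we have $q^{-1}\sum_i1\{\mathbf V_{i,b}\in B_n\}-\mathbb P_n(\mathbf V_{1,b}\in B_n)\to0$ in probability.*
3. *We have $\bar\xi_n=O_{\mathbb P}(1)$. The ratios $R(\mathbf V_n)/s_m$, $R(\mathbf V_{1,b})/s_b$ and $R(\bar{\mathbf V})/s_b$ have strictly positive limits in distribution.*

**Proof.** (1) We use the conditional quantile coupling of Rio (2017, Chapter 5). Let $W_j$ be the distribution function of $l_h+s_hZ_{\kappa_n,\beta_n}$, evaluated at the $j$th block mean. The distribution function $F$ of $W_j$ satisfies $|F(y)-y|\le\varepsilon_b$ on $[0,1]$. The same bound then holds for $F^{-1}$.

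Let $F_j$ be the conditional distribution function of $W_j$ given $W_1,\dots,W_{j-1}$. The randomized conditional probability transform gives iid uniform variables $U_j$ with $W_j=F_j^{-1}(U_j)$, where $U_j$ is independent of $F_j$. Therefore

$$\mathbb E|W_j-F^{-1}(U_j)|=\int_0^1\mathbb E|F_j(y)-F(y)|\,dy\le\alpha_b .$$

The inequality holds because the integrand is the covariance of $\mathrm{sign}(F_j(y)-F(y))$ and $1\{W_j\le y\}$. It follows that

$$\mathbb E\max_j|W_j-U_j|\le\varepsilon_b+M\varepsilon_b^3=o(M^{-1/2}).$$

Thus the two order statistics of the $W_j$ differ by $o_{\mathbb P}(M^{-1/2})$ from the corresponding pair $\mathbf U$ of uniform order statistics. For constant $M$, the pair $\mathbf U$ has a density on $(0,1)^2$. For $M\to\infty$, the vector $\sqrt M(\mathbf U-(1/4,3/4)')$ has a non-degenerate normal limit. Now apply $Q_n$, using the mean value theorem in the second case. The limit does not depend on $h$.

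(2) Windows whose starting points differ by at least $2Mb+b$ contribute a covariance of at most $\alpha_b$. The variance of the average is therefore at most $6Mb/q+\alpha_b\to0$.

(3) Each coordinate of the limit in (1) has a unique median. By (1) and (2), $\bar\xi_n$ converges in probability to the vector of these medians. If $M\to\infty$, the three ratios tend to $Q(3/4)-Q(1/4)>0$. If $M$ is constant, positivity follows because $Q$ is strictly increasing, and both the coordinates of $\mathbf U$ and their medians are strictly ordered. $\square$

**Proof of Theorem 3.2.** Apply Lemma A.1 with $l_h=s_h\Delta_n$, and put $\mathbf p_n=\mathbf q_n+\Delta_n\mathbf 1$. For $\lambda=s_m/s_b\le1$,

$$\mathbf V_n-\lambda\bar{\mathbf V}=s_m(\xi_n-\bar\xi_n)/\sqrt M .$$

Hence $\sqrt MG_n=O_{\mathbb P}(1)$. Since $\tau\to\infty$, the second rejection rule has vanishing probability.

If $R(\mathbf v)>0$, then $T(\mathbf v)\le t$ is equivalent to $(1+t,1-t)\mathbf v\le0$. Define the half-plane

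$$H_{n,t}=\{\mathbf y:(1+t,1-t)(\mathbf y+\sqrt M\,\mathbf p_n)\le0\}.$$

Outside an event of vanishing probability, $T(\mathbf V_n)\le t$ holds exactly when $\xi_n\in H_{n,t}$, and $T(\mathbf V_{1,b})\le t$ holds exactly when $\xi_n'\in H_{n,t}$. Equality corresponds to the boundary line.

Weak convergence to a law with a Lebesgue density is uniform over convex Borel sets (Ranga Rao, 1962). Thus the distribution functions of $T(\mathbf V_n)$ and $T(\mathbf V_{1,b})$ differ by $o(1)$ uniformly, and their largest jumps tend to zero. No bound on $\mathbf p_n$ is needed for this.

Fix $y\in(0,1)$ and a small $\delta>0$. Let $t_n^\pm$ be the $(y\pm\delta)$-quantiles of $T(\mathbf V_{1,b})$. Both distribution functions tend to $y\pm\delta$ at $t_n^\pm$. By Lemma A.1(2), $t_n^-<C_n(y)\le t_n^+$ with probability tending to one. Letting $\delta\downarrow0$ shows that $\mathbb P_n(T(\mathbf V_n)<C_n(y))$ and $\mathbb P_n(T(\mathbf V_n)\le C_n(y))$ both tend to $y$. Take $y=\eta/2$ and $y=1-\eta/2$. $\square$

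**Proof of Proposition 3.3.** We may take $\kappa_*\le\kappa$. Lemma A.1 applies for some $\varepsilon$, with $s_h$ proportional to $a_h/h$ and $l_h=\mu+O(s_h)$. Note that $\|\mathbf v\|\ge|R(\mathbf v)|/\sqrt2$.

If $\kappa<1$, the numerator of $G_n$ is at least $(R(\mathbf V_n)-R(\bar{\mathbf V}))/\sqrt2$. So $G_n$ is at least of order $s_m/s_b$ in probability.

If $\kappa>1$, both $\mathbf V_n$ and $\bar{\mathbf V}$ tend to $\mu\mathbf 1$. With probability tending to one, $\|\mathbf V_n-\lambda\bar{\mathbf V}\|\ge|\mu|/2\ge s_b$ for all $\lambda\le1/2$. For $\lambda\ge1/2$ the norm is at least $(R(\bar{\mathbf V})/2-R(\mathbf V_n))/\sqrt2$. So $G_n$ is at least of order $s_b/s_m$ in probability.

In both cases, Potter's bounds show that this order is eventually at least $e^{|\gamma|\tau/2}/2$, which dominates $\sqrt\tau$. $\square$

**Proof of Theorem 4.1.** Since $D_m$ is bounded, the hypothesis forces $M\to\infty$. Apply Lemma A.1 with $(l_h,s_h)=(\nu_h,\sigma_h)$. Put $k=\int_0^\tau e^{\gamma t}dt$. Since $\gamma\ge-1/2$, we have $k\ge1/2$ once $\tau\ge1$. By (2.1),

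$$\sigma_m=\sigma_b(1+\gamma k),\qquad \nu_m=\nu_b+\sigma_bwk. \tag{A.1}$$

For $\lambda\in[0,1]$ put $r=\lambda\sigma_b/\sigma_m$. Then $1-r=1-\lambda+rk\gamma$, and

$$\frac{\mathbf V_n-\lambda\bar{\mathbf V}}{\sigma_m}=(1-r)\mathbf q_n+\{(1-\lambda)x_m+rkw\}\mathbf 1+\frac{\xi_n-r\bar\xi_n}{\sqrt M}.$$

Let $L=|1-r|+|(1-\lambda)x_m+rkw|$. If $r\ge1/2$, put $\lambda'=(1-\lambda)/(rk)\ge0$. Then

$$L=rk\big(|\gamma+\lambda'|+|w+\lambda'x_m|\big)\ge D_m/4 .$$

If $r<1/2$, then $L\ge1/2\ge cD_m$.

The limit of $\mathbf q_n$ is linearly independent of $\mathbf 1$, and $r\le1+L$. Hence, uniformly in $\lambda$,

$$\|\mathbf V_n-\lambda\bar{\mathbf V}\|/\sigma_m\ge cL-(1+L)\,O_{\mathbb P}(M^{-1/2}).$$

Since $\sqrt MD_m\to\infty$ and $R(\mathbf V_n)/\sigma_m$ tends to a constant, $G_n\ge cD_m$ with probability tending to one. This eventually exceeds $\sqrt{\tau/M}$. $\square$

## Appendix B: Proofs of Theorem 4.2 and Corollary 4.3

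**Proof of Theorem 4.2, part 1.** We have $M\sim N^{2\rho}/J^2$, $m\sim NJ^2$ and $\tau\sim\log J$. Thus (3.1) holds, and Theorem 3.2 gives the size.

To compare $D_m$ with $D_N$, use (A.1) with $N$ in place of $b$. This gives $x_N=(1+\gamma k)x_m-wk$, where now $k\le CJ^C$. Hence, for every $\lambda\ge0$,

$$w+\lambda x_N=(1+\gamma k)(w+\lambda x_m)-wk(\gamma+\lambda).$$

It follows that $D_N\le CJ^CD_m$. Therefore $\sqrt{M/\tau}\,D_m\ge cJ^{-C}K_n\to\infty$, and Theorem 4.1 applies. $\square$

**Proof of Theorem 4.2, part 2.** We construct iid processes in $\mathcal P_0(\varepsilon)$ whose samples of size $n$ are within $o(1)$ of the alternative in total variation. Altering only the far tail follows Hall and Welsh (1984). Here the alteration is made in the Lévy measure, and it must preserve the stable approximation at every block length.

If $\kappa_n=2$, then $d_n=\frac12\min\{N^\rho,\sqrt n|\nu_n|/\sigma_n\}$, where $\nu_n,\sigma_n$ are the location and scale in $\theta_n$. It then suffices to center the Gaussian law. So assume $\kappa_n\le\kappa^*$, and drop the index $n$.

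The null class is invariant under changes of sign and scale. We may therefore assume $\beta\ge0$ and $N\sigma_N=1$. Then

$$N\psi_\theta(u)=\Psi_1(u):=iux+\psi_{\kappa,\beta}(u),\qquad x=x_N.$$

Choose $\delta>D_N(\theta)$ with $\delta N^\rho\to0$. All statements below are for large $n$.

*Step 1: a nearby null parameter.* We claim that there is $(\kappa_0,\beta_0,x_0)$ with

$$\kappa_0>1,\qquad x_0=\beta_0\tan(\pi\kappa_0/2),\qquad |\kappa_0-\kappa|+|\beta_0-\beta|+|x_0-x|\le C\delta,$$

and with $\beta_0=\beta$ if $\beta\ge1/2$.

Pick $\lambda>0$ with $|\gamma+\lambda|+|w+\lambda x|<\delta$, and fix a small constant $\lambda_*>0$. There are three cases.

* Let $\lambda\ge\lambda_*$. Then $\gamma\le-\lambda_*/2$ and $|x|\le C$. Keep $\kappa$ and $\beta$, and put $x_0=w/\gamma$. The bound follows from $\gamma x-w=(\gamma+\lambda)x-(w+\lambda x)$.
* Let $\lambda<\lambda_*$ and $\beta<1/2$. Put $x_0=x$, $\kappa_0=1/(1-\lambda)$ and $\beta_0=-\lambda x/c_{\kappa_0}$. The bound holds because $c_\kappa$ is smooth and positive near $\kappa=1$.
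* Let $\lambda<\lambda_*$ and $\beta\ge1/2$. Then $x\le-c/\lambda_*$. For small $\lambda_*$, the function $t\mapsto t+\beta c_{1/(1-t)}/x$ has derivative at least $1/2$ on $[0,2\lambda_*]$. It is negative at zero and is $O(\delta)$ at $\lambda$. So it has a root $t_0>0$ with $|t_0-\lambda|\le C\delta$. Keep $\beta$ and $x$, and put $\kappa_0=1/(1-t_0)$.

This proves the claim. In particular, $\kappa\ge1-C\delta$. Put $\Psi_0(u)=iux_0+\psi_{\kappa_0,\beta_0}(u)$, which is the exponent of a stable law with mean zero.

*Step 2: the null process.* Write

$$\Psi_j(u)=iue_j+\int\big(e^{iuy}-1-iuy1\{|y|\le1\}\big)\pi_j(y)\,dy,\qquad j=0,1.$$

Here $\pi_1(y)=A(\kappa)(1+\beta\,\mathrm{sign}\,y)|y|^{-1-\kappa}$, with $A$ smooth and positive on $(0,2)$, and $\pi_0$ has the same form. Evaluating at $u=1$ gives

$$e_1=x-\int(\sin y-y1\{|y|\le1\})\,\pi_1(y)\,dy,$$

and likewise for $e_0$. Hence $|e_0-e_1|\le C\delta$.

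Fix an integer $K\ge1+2\rho$. Let $g$ be a polynomial of degree less than $K$ on $[1,2]$, and zero elsewhere, such that

$$\int yg(y)\,dy=e_0-e_1,\qquad \int y^jg(y)\,dy=\int_{|y|\le1}y^j(\pi_0-\pi_1)(y)\,dy,\quad j=2,\dots,K.$$

This linear system has a fixed non-singular Gram matrix, and its right-hand side is $O(\delta)$. So $\sup|g|\le C\delta$. Define

$$f=(\pi_0-\pi_1)1\{|y|>1\}+g,\qquad \Psi(u)=\Psi_1(u)+\int(e^{iuy}-1)f(y)\,dy.$$

Since $\pi_0\ge c$ on $[1,2]$, the function $\tilde\pi=\pi_1+f$ is non-negative. Thus $\Psi$ is a Lévy exponent with Lévy density $\tilde\pi$. Let the null observations be iid with exponent $\Psi/N$. By construction,

$$\Psi(u)-\Psi_0(u)=\int(e^{iuy}-1-iuy)\big[(\pi_1-\pi_0)1\{|y|\le1\}+g\big](y)\,dy. \tag{B.1}$$

The observations have a finite mean, because $\tilde\pi=\pi_0$ for $|y|>2$. By (B.1), that mean is zero.

*Step 3: membership in $\mathcal P_0(\varepsilon)$.* The moments of orders $2,\dots,K$ of the signed measure in (B.1) vanish. Hence

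$$|\Psi(u)-\Psi_0(u)|\le C\delta|u|^{K+1},\qquad |u|\le1.$$

Fix a small $a>0$ with $\kappa^*+2a<2$. On $|y|\le1$ we have $|\pi_1-\pi_0|\le C\delta|y|^{-1-\kappa-a}$, and $\kappa+a\ge1+a/2$. The bound $|e^{iz}-1-iz|\le2\min\{|z|,z^2\}$ then gives

$$|\Psi(u)-\Psi_0(u)|\le C\delta|u|^{\kappa+a},\qquad |u|\ge1.$$

For $|u|\le1$, the first estimate shows that the real parts of $\Psi$ and $\Psi_0$ are at most $-u^2/2$. For $|u|\ge1$ they are at most $-|u|^{\kappa-a}/2$, because $|\Psi-\Psi_1|\le2\int|f|\le C\delta$.

Put $t=h/N$. By Fourier inversion, the Kolmogorov distance between $S_h$ and the stable law with exponent $t\Psi_0$ is at most

$$\frac1\pi\int_0^\infty\frac{|e^{t\Psi}-e^{t\Psi_0}|}{u}\,du\le C\delta\Big[\int_0^1tu^Ke^{-tu^2/2}du+\int_1^\infty tu^{\kappa+a-1}e^{-tu^{\kappa-a}/2}du\Big].$$

For $t\ge1$ the bracket is at most $Ct^{(1-K)/2}$. For $t\le1$ it is at most $Ct^{-2a/(\kappa-a)}$. If $a$ is small enough, both bounds are at most $Ct^{-\rho}$. The distance is therefore at most

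$$C\delta N^\rho h^{-\rho}\le C_0h^{-\rho}\qquad\text{for all }h\geq1.$$

The approximating law of $S_h/h$ has mean zero and scale proportional to $h^{1/\kappa_0-1}$, which is decreasing. So the null process belongs to $\mathcal P_0(\varepsilon)$.

*Step 4: indistinguishability.* Both samples consist of increments of a Lévy process over a time span of length $n/N=N^{2\rho}$. The two processes have the same drift and the same law of jumps of size at most one. Their larger jumps form Poisson processes, independent of the rest, with intensities $\pi_1$ and $\tilde\pi$. The Hellinger affinity of these Poisson processes is

$$\exp\Big\{-\frac{N^{2\rho}}2\int_{|y|>1}\big(\sqrt{\tilde\pi}-\sqrt{\pi_1}\big)^2dy\Big\}.$$

By Step 1, either $\beta_0=\beta$ or both lie in $[-3/4,3/4]$, where $\sqrt{1\pm\beta}$ is Lipschitz. Hence $|\sqrt{\pi_0}-\sqrt{\pi_1}|\le C\delta|y|^{-3/4}$ for $|y|>1$. The term $g$ adds $O(\delta)$ on $[1,2]$. The integral is thus $O(\delta^2)$, and the affinity tends to one. The total variation distance between the samples tends to zero. $\square$

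**Proof of Corollary 4.3.** For $\kappa>1$ put $y=\mu/\sigma_h$. Then

$$x_h=\Delta+y,\qquad w-\gamma x_h=-\gamma y,\qquad \gamma+wx_h=\gamma(1+\Delta x_h).$$

(1) Taking $\lambda=-\gamma$ in (4.1) gives $D_h\le|\gamma y|$. Together with (4.2), this yields $D_h\asymp\min\{1,|\mu|/\sigma_h\}$. Take $h=N$.

(2) Here $|y|\ge|\mu|/\sigma$. If $\beta=0$, then $D_N=|\gamma|\min\{1,|y|\}\asymp\kappa-1$. If $\beta\ne0$, then $|\Delta|\asymp1/(\kappa-1)$, and (4.2) gives $D_N\ge c(\kappa-1)^2$. Below the stated boundary, $\sigma_N\to\sigma$, so $y$ is bounded and $\gamma+wx_N<0$ eventually. Then (4.2) gives $D_N\asymp(\kappa-1)^2$.

(3) Here $D_N=\gamma$.

(4) Condition (3.1) is immediate, and $M/\tau\to\infty$. By Theorem 4.1 it suffices to show that $\liminf_hD_h(\theta)>0$. For $\kappa>1$ this follows from the proof of (1). For $\kappa<1$ we have $D_h\ge\gamma>0$. For $\kappa=1$ and $\beta\ne0$, the quantity $x_h=\nu/\sigma+w\log h$ eventually has the sign of $w$, and then $D_h=|w|$.

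Finally, let $\kappa\downarrow1$ with $\beta=\nu/(\sigma\tan(\pi\kappa/2))$. These parameters are null and converge to $(1,0,\sigma,\nu)$. The densities converge pointwise. By Scheffé's lemma, the laws of the samples converge in total variation. $\square$

## Appendix C: Proofs for Section 2

**Proof of Proposition 2.1.** As $\kappa\downarrow1$, the variables $Z_{\kappa,\beta}$ remain tight while $|\Delta|\to\infty$. The absolute value of the self-normalized sum therefore tends to $\sqrt n$ in probability. By the Cauchy–Schwarz inequality, each subsample statistic is bounded by $\sqrt b<\sqrt n$. The Newey–West variance is location invariant and hence tight, so the Diebold–Mariano statistic diverges. $\square$

**Proof of Theorem 2.2.** We combine the telescoping argument of Bartkiewicz et al. (2011) with a recursion for the characteristic function, in the spirit of Tikhomirov (1980).

Fix $0<u\le1/2$, and let $k=\lceil(4/c')\log(1/u)\rceil$, so that $e^{-c'k}\le u^4$. Put $\phi_h=\mathbb Ee^{iuS_h}$ and $\psi=\psi_\theta(u)$. Let $\Phi$ be the expectation in (2.2). We repeatedly use the bound $\mathbb E|e^{iuS_j}-1|\le Cju^s$.

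By stationarity, $\phi_{h+1}-\phi_h=\mathbb E[(e^{iuX_0}-1)e^{iuS_h}]$. Let $h\ge2k$. Deleting $S_{2k}-S_k$ from $S_h$ changes this expectation by at most

$$\mathbb E\big[|e^{iuX_0}-1|\,|e^{iu(S_{2k}-S_k)}-1|\big]\le Cku^{2s}+4\alpha_k .$$

What remains equals $\Phi\phi_{h-2k}+O(\alpha_k)$. Moreover, $|\Phi|\le Cu^s$ and $|\phi_{h-2k}-\phi_h|\le Cku^s$. Thus

$$\phi_{h+1}=(1+\Phi)\phi_h+O(ku^{2s}).$$

By (2.2), $|\psi|\le Cu^s+Ck^Cu^{\kappa+c'}$. Since $\mathrm{Re}\,\psi\le0$, we also have $|e^\psi-1-\psi|\le|\psi|^2$. Using $2s\ge\kappa+c'$, we obtain

$$|\phi_{h+1}-e^\psi\phi_h|\le Cu^{\kappa+c'/2},\qquad h\ge2k.$$

For $h\le2k$, we have $|\phi_h-e^{h\psi}|\le|\phi_h-1|+h|\psi|\le Cu^{\kappa_*/4}$. Since $|e^\psi|\le1$, induction gives

$$|\phi_h-e^{h\psi}|\le C\big(u^{\kappa_*/4}+hu^{\kappa+c'/2}\big)\quad\text{for all }h.$$

The law with exponent $h\psi_\theta$ has density at most $Ch^{-1/\kappa}$. Esseen's smoothing inequality with cutoff $U=\frac12h^{-1/(\kappa+c'/4)}$ bounds the Kolmogorov distance by

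$$C\big(U^{\kappa_*/4}+hU^{\kappa+c'/2}+h^{-1/\kappa}/U\big)\le C_0h^{-\rho}.$$

Enlarging $C_0$ gives the required bound on $\alpha_h$. $\square$

For the examples, put

$$\psi_\pm(u)=\int_0^\infty\big(e^{\pm iuy}-1\mp iuy1\{y\le1\}\big)y^{-1-\kappa}dy.$$

Let $A_\pm\ge0$ with $A_++A_->0$, and let $d\in\mathbb R$. Then $A_+\psi_+(u)+A_-\psi_-(u)+idu$ equals $\psi_\theta(u)$ for some $\theta$, and $\sigma^\kappa\asymp A_++A_-$ for $\kappa\in[\kappa_*,\kappa^*]$.

**Proof of Proposition 2.3.** We may assume $\kappa^*+c''\le2$. Take $s=\min\{1,3\kappa/4\}$, so that $\mathbb E|X_0|^s\le C$. Let $X_0'$ be an independent copy of $X_0$. The conditional laws of $X_k$ from these two starting points differ by the shift $\varphi^k(X_0-X_0')$. The smoothness of $p$ and the Markov property give

$$\alpha_k\le\mathbb E\min\{2,\,C|\varphi^k(X_0-X_0')|^{c''}\}\le Ce^{-ck}.$$

Write $S_k=X_0\varphi(1-\varphi^k)/(1-\varphi)+S_k'$. Here $S_k'$ is independent of $X_0$, and $\mathbb E|S_k'|^s\le Ck$. Deleting $S_k'$ and $\varphi^k$ changes the expectation in (2.2) by $O(k|u|^{2s}+e^{-ck})$. With $u'=u/(1-\varphi)$, stationarity shows that what remains is

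$$\mathbb Ee^{iu'X_0}-\mathbb Ee^{iu'\varphi X_0}=\mathbb Ee^{iu'\varphi X_0}\,(\mathbb Ee^{iu'e_0}-1)=\mathbb Ee^{iu'e_0}-1+O(|u|^{2s}).$$

Split $p$ into its Pareto part on $|y|>1$ and a remainder. The Pareto part contributes $A_+\psi_+(u')+A_-\psi_-(u')+O(u^2)$ to $\mathbb Ee^{iu'e_0}-1$. The remainder has a bounded absolute moment of order $\kappa+c''/2$. It therefore contributes $idu'+O(|u|^{\kappa+c''/2})$, where $d$ is real and is taken to be zero if that order is at most one. This proves (2.2). $\square$

**Proof of Proposition 2.4.** We shrink the neighborhood finitely many times. All bounds are uniform on it. For fixed $r\in(0,1)$, we have $\mathbb E[A_t^r]\le1-c$ near the center, and hence $\mathbb E[v_t^r]\le C$. Write $(v,A,W)=(v_0,A_0,g(z_0))$.

*Step 1: mixing.* The form of the chi-square density shows that the laws of $yA$ and $y'A$ are within $C|y-y'|^{1/2}$ in total variation, for $y,y'\ge1$. Two copies of the variance recursion driven by the same innovations differ at time $k-1$ by $A_1\cdots A_{k-2}|v_1-v_1'|$. Taking moments of order $1/2$ and using one more step of the recursion gives $\alpha_k\le Ce^{-ck}$.

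*Step 2: the tail of $v$.* We need a uniform version of the tail expansion of Goldie (1991). For $0<\mathrm{Re}\,\zeta<\kappa$, stationarity gives

$$\mathbb E[v^\zeta]\,(1-\mathbb E[A^\zeta])=\mathbb E[(1+Av)^\zeta-(Av)^\zeta]=:f(\zeta).$$

On $|\mathrm{Re}\,\zeta-1|<1/2$, the function $f$ is analytic and $|f(\zeta)|\le C|\zeta|$.

Since $\log A$ has a density, at the center the only zero of $1-\mathbb E[A^\zeta]$ on $\mathrm{Re}\,\zeta=1$ is the simple zero $\zeta=1$. The exponentially tilted densities of $\log A$ form a compact family in $L^1$. Hence $\mathbb E[A^\zeta]\to0$ uniformly as $|\mathrm{Im}\,\zeta|\to\infty$.

By Rouché's theorem, there is $a_0\in(0,1/4)$ such that, near the center, $\kappa$ is the only zero in $|\mathrm{Re}\,\zeta-1|\le a_0$. This zero is simple, $|\kappa-1|\le a_0/2$, and $|1-\mathbb E[A^\zeta]|\ge c$ on the two boundary lines. Mellin inversion gives

$$I(y):=\mathbb E(1-y/v)_+^2=\frac1{2\pi i}\int_{\mathrm{Re}\,\zeta=1-a_0}\frac{f(\zeta)}{1-\mathbb E[A^\zeta]}\,\frac{2y^{-\zeta}}{\zeta(\zeta+1)(\zeta+2)}\,d\zeta .$$

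Moving the line to $\mathrm{Re}\,\zeta=1+a_0$ shows that $I(y)$ is a multiple of $y^{-\kappa}$ plus $O(y^{-\kappa-a_0/2})$.

The derivatives $I'$ and $I''$ are monotone, so each lies between one-sided difference quotients. Taking steps of order $y^{1-a_0/4}$, and then $y^{1-a_0/8}$, allows us to differentiate the expansion twice. Since $\mathbb P(v>y)=I-yI'+y^2I''/2$, we obtain

$$\mathbb P(v>y)=By^{-\kappa}+O(y^{-\kappa-a}),\qquad a=\frac{a_0}8,\qquad B=\frac{f(\kappa)}{\kappa\,\mathbb E[A^\kappa\log A]}\in[c,C].$$

Let $v^*$ be Pareto, with tail $By^{-\kappa}$ for $y\ge y_0:=B^{1/\kappa}$. The quantile coupling then gives $|v-v^*|\le C(v^*)^{1-a}$. From now on, assume $|\kappa-1|\le a/16$ and take $s=1-a/8$.

*Step 3: reduction to $v^*$.* Let $\Lambda=\sum_{t\ge1}A_1\cdots A_{t-1}g(z_t)$, and let $\Lambda_k$ be its $k$th partial sum. Then $S_k=vA\Lambda_k+S_k'$, where $S_k'$ is independent of $X_0$ and $\mathbb E|S_k'|^s\le Ck$. Also $\mathbb E|\Lambda-\Lambda_k|^s\le Ce^{-ck}$. The expectation in (2.2) therefore equals

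$$\mathbb EH(uv)+O(k|u|^{2s}+e^{-ck}),\qquad H(y)=\mathbb E[(e^{iyW}-1)e^{iyA\Lambda}].$$

Put $\tilde H(y)=H(y)-iy\,\mathbb EW$. Then

$$\tilde H(y)-\tilde H(y')=\mathbb E\int_{y'}^yiW(e^{itW+iyA\Lambda}-1)\,dt+\mathbb E\big[(e^{iy'W}-1)(e^{iyA\Lambda}-e^{iy'A\Lambda})\big].$$

Since $|e^{iz}-1|\le2|z|^r$ for $r\in[0,1]$, it follows that

$$|\tilde H(y)-\tilde H(y')|\le C|y-y'|(|y|+|y'|)^{a/2}+C|y'|^{a/2}|y-y'|^s. \tag{C.1}$$

Take $y=uv$ and $y'=uv^*$, and use $\mathbb E(v^*)^{1-a/2}\le C$. This gives

$$\mathbb EH(uv)=\mathbb EH(uv^*)+iu\,\mathbb E[W]\,\mathbb E[v-v^*]+O(|u|^{\kappa+a/4}).$$

*Step 4: the stable exponent.* By (C.1) with $y'=0$, we have $\int_0^{y_0}|\tilde H(uy)|y^{-1-\kappa}dy\le C|u|^{1+a/2}$. Hence

$$\mathbb EH(uv^*)=\kappa B\int_0^\infty\big(H(uy)-iuy\,\mathbb E[W]\,1\{y\le y_0\}\big)y^{-1-\kappa}dy+O(|u|^{\kappa+a/4}).$$

The bracket equals $\mathbb E[\chi(W+A\Lambda)-\chi(A\Lambda)]$, where $\chi(r)=e^{iuyr}-1-iuyr1\{y\le y_0\}$. The estimate leading to (C.1) justifies Fubini's theorem for this difference. For real $r$, the integral $\int_0^\infty\chi(r)y^{-1-\kappa}dy$ equals $r_+^\kappa\psi_+(u)+r_-^\kappa\psi_-(u)$ plus a real multiple of $iu$. The main term is therefore

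$$\kappa B\{b_+\psi_+(u)+b_-\psi_-(u)\}+idu,\qquad b_\pm=\mathbb E[(W+A\Lambda)_\pm^\kappa-(A\Lambda)_\pm^\kappa],$$

for some real $d$.

The variable $\Lambda$ is independent of $(A,W)$ and has the law of $W+A\Lambda$. Theorem 4.1 of Goldie (1991) applies, because $\mathbb E[A^\kappa]=1$, $\log A$ has a density, and $\mathbb E[A^\kappa\log^+A]$ and $\mathbb E|W|^\kappa$ are finite. It states that

$$\lim_{y\to\infty}y^\kappa\,\mathbb P(\pm\Lambda>y)=\frac{b_\pm}{\kappa\,\mathbb E[A^\kappa\log A]},$$

and that $b_++b_->0$ unless $W$ is almost surely a constant multiple of $1-A$. In particular, $b_\pm\ge0$.

At the center, $1-A=\varphi^0(1-z_0^2)$, so $b_++b_->0$ there. The variable $\Lambda$ is continuous in $L^s$ as a function of $(\varphi_1,\varphi_2)$. The integrands defining $b_\pm$ are bounded by the uniformly integrable variables $C(|W|^\kappa+|W||A\Lambda|^{(\kappa-1)_+})$. Hence $b_++b_-\ge c$ near the center. This gives (2.2) with $\sigma\ge c$. $\square$
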